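# Pointwise Sector Constraints: How Many Dimensions Does a Worst-Case Trajectory Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear system whose input is split into disjoint blocks, each bounded in norm by a linear function of the state. Van Scoy and Lessard associate a spectral radius $\rho$ with such integral quadratic constraints (IQCs). It bounds the worst-case rate $\rho_q$ when the signals take values in $\mathbb R^q$ and the constraints hold at every time. We determine the largest relative error of this bound up to a constant factor. Specifically, (i) every such system satisfies $\rho_q\ge(1-4/\sqrt q)\rho$, regardless of its order and its number of constraints, and (ii) for every $q$, some such system has $\rho>0$ and $\rho_q\le(1-1/(300\sqrt q))\rho$. Hence $\Theta(\varepsilon^{-2})$ dimensions are necessary and sufficient for relative accuracy $\varepsilon$ over this class. The corresponding static problem has an error of order $1/q$. No uniform bound holds if the constraints may have feedthrough or share an input.

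## 1 Introduction

Consider the sector-constrained system
$$x_{k+1}=Ax_k+\sum_{i=1}^pB_iu_k^i,\qquad \|u_k^i\|\le\|C_ix_k\|,\tag{1}$$
with $n$ states and $m$ inputs in total. Van Scoy and Lessard [1] define a spectral radius for systems with IQCs through a linear matrix inequality (LMI). When it equals one, they describe the worst case by matrices $X,U$ with $d\le n+m$ columns and an orthogonal matrix $F$ such that $AX+BU=XF$. There are two ways to obtain a trajectory from these matrices.

- Multiplying by a vector gives $(XF^kv,UF^kv)$, as in [1]. Under a technical condition, this satisfies the constraints in a summed sense. It satisfies them at every time if $d=1$.
- Keeping all the columns gives $(XF^k,UF^k)$. This satisfies the constraints at every time, but each scalar signal has become a vector in $\mathbb R^d$.

Vector signals are the usual setting for optimization algorithms, where one LMI serves for every dimension $q$ of the domain [2]. The bound on $d$, however, grows with the system. We ask how much of the rate survives when only $q$ columns are available.

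**Main contributions.** Let $\rho$ be the spectral radius of (1), and let $\rho_q$ be its worst-case rate with signals in $\mathbb R^q$. We prove that, for every $q\ge1$,
$$\frac1{300\sqrt q}\ \le\ \sup\Bigl(1-\frac{\rho_q}{\rho}\Bigr)\ \le\ \frac4{\sqrt q},$$
where the supremum is over all systems (1), of all sizes, with $\rho>0$.

- For the upper bound, we compress an arbitrary trajectory into $q$ dimensions while keeping every constraint valid at every time (Theorem 1).
- For the lower bound, we construct a system from Fourier transforms with Gaussian windows. Each of its constraints involves one input and one output (Theorem 2).

**Literature review.** Multiplier tests become exact when the uncertainty is enlarged enough. One enlargement allows time-varying dynamics [3, 4]. Another lifts the system by a Kronecker product, and this is the work closest to ours. Bercovici et al. [5] showed that the structured singular value equals its convex bound after such a lifting. Kharitenko and Scherer [6] proved an exactness result of this kind for the Zames–Falb test. In both results the dimension depends on the problem, and without lifting the tests are inexact [7, 8]. For general families of matrices, quadratic Lyapunov functions estimate the joint spectral radius only within the square root of the state dimension [9]. We know of no earlier error bound for lifted IQC rates that depends on the lifting dimension alone.

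The static counterpart of our question restricts the vectors in Grothendieck's inequality to $\mathbb R^q$. Its answer is an error of order $1/q$, by work of Briët, Buhrman and Toner [10] and Briët, de Oliveira Filho and Vallentin [11]. Theorem 2 shows that dynamics change the exponent.

We borrow three ideas. The rounding in Lemma 2 is Rietz's argument [12] with vector values. Rounding the factors of a product independently is in the spirit of multilinear Grothendieck inequalities [13]. Examples built from Hermite functions are traditional in lower bounds for Grothendieck's constant [14].

**Notation.** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For functions they are those of $L^2$, and $|f|$ is the pointwise Euclidean norm. For linear operators we use the induced norm, and a contraction has induced norm at most one.

## 2 Problem setup

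Write $B=[B_1\ \cdots\ B_p]$ and $u=(u^1,\dots,u^p)$. Let $M_i$ be the symmetric matrix of the quadratic form $\|C_ix\|^2-\|u^i\|^2$. A sector with another center or shape, $\|R_i(u^i-L_ix)\|\le\|C_ix\|$ with $R_i$ invertible, takes the form (1) after a change of input variables.

**Definition (Spectral radius [1]).** The spectral radius $\rho$ is the infimum of all $\sigma>0$ for which some $P\succ0$ and $\lambda_i\ge0$ satisfy
$$\begin{bmatrix}A^{\mathsf T}PA-\sigma^2P&A^{\mathsf T}PB\\B^{\mathsf T}PA&B^{\mathsf T}PB\end{bmatrix}+\sum_i\lambda_iM_i\preceq0.\tag{2}$$

It is finite, as one sees by taking $P=I$, then large $\lambda_i$, then large $\sigma$.

**Definition (Rate in dimension $q$).** A pair $(X,U)\in\mathbb R^{n\times q}\times\mathbb R^{m\times q}$ is *admissible* if $\|U^i\|\le\|C_iX\|$ for all $i$. A *trajectory in dimension $q$* is a sequence of admissible pairs with $X_{k+1}=AX_k+BU_k$. We set
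$$\rho_q:=\lim_{N\to\infty}\Bigl(\max_{\|X_0\|\le1}\|X_N\|\Bigr)^{1/N},$$
where the maximum is over all such trajectories.

The limit exists by submultiplicativity. A pair is admissible exactly when $U^i=\Delta^i(C_iX)$ for linear contractions $\Delta^i$. Thus $\rho_q$ is the joint spectral radius of the maps
$$X\mapsto AX+\sum_iB_i\Delta^i(C_iX).\tag{3}$$
Adding zero columns shows that $\rho_q$ is nondecreasing in $q$.

We need two preliminary facts, proved in Appendix A. The first is the Rota–Strang construction [15]. The second is a form of the duality argument in [1] that requires no rank condition on $B$.

**Lemma 1.** For each $\tau>\rho_q$ there is a norm $\nu\ge\|\cdot\|$ on $\mathbb R^{n\times q}$ such that
$$\nu(AX+BU)\le\tau\nu(X),\qquad \nu(XG)\le\nu(X)$$
for all admissible $(X,U)$ and all contractions $G\in\mathbb R^{q\times q}$.

**Proposition 1.** We have $\rho_q\le\rho$ for all $q$, with equality for $q\ge n+m$.

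## 3 Accuracy in a fixed dimension

**Theorem 1 (Uniform accuracy).** Every system (1) satisfies
$$\rho_q\ge\Bigl(1-\frac4{\sqrt q}\Bigr)\rho\qquad\text{for all }q\ge1.$$

**Remark.** Projecting a trajectory onto a random subspace does not prove this. Each constraint would then hold approximately with high probability, whereas we need arbitrarily many constraints to hold exactly for infinitely long.

The proof uses the following known rounding result, which is proved in Appendix A for completeness.

**Lemma 2.** Let $\ell\ge2$, let $\gamma=(\ell-1)/(\ell+1)$, and let $\mathcal V\subset\mathbb R^d$ be finite. There is a random pair of maps $s,t:\mathcal V\to\mathbb R^\ell$ such that, for all $a,b\in\mathcal V$,
$$\|s(a)\|\le\|a\|,\qquad\|t(a)\|\le\|a\|,\qquad\mathbb E\langle t(a),s(b)\rangle=\gamma\langle a,b\rangle .$$

We apply $s$ and $t$ to matrices row by row. They do not increase the Frobenius norm, and every deterministic matrix $R$ of compatible size satisfies
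$$\mathbb E\langle t(V),R\,s(U)\rangle=\gamma\langle V,RU\rangle.\tag{4}$$

**Proof of Theorem 1.** The claim is trivial for $q\le16$. Otherwise put
$$L=\lfloor\sqrt{q/2}\rfloor\ge2,\qquad \gamma=\frac{L-1}{L+1},\qquad d=n+m.$$
Fix $\tau>\rho_{2L^2}$. Take the norm $\nu$ of Lemma 1 in dimension $2L^2$, and choose $c$ with $\nu\le c\|\cdot\|$.

Let $(X_k,U_k)$ be a trajectory in dimension $d$ with $\|X_0\|\le1$, and let $N=hL$ for an integer $h$. Choose $V$ with $\|V\|\le1$ and $\langle V,X_N\rangle=\|X_N\|$.

*Step 1: expand the trajectory.* Put $V_k^i=C_iX_k/\|C_iX_k\|^2$, or $V_k^i=0$ if $C_iX_k=0$. Then $\|U_k^i\|\,\|V_k^i\|\le1$ and
$$X_{k+1}=AX_k+\sum_iB_iU_k^i\,\langle V_k^i,C_iX_k\rangle .$$
Expand this recursion according to the set $J\subseteq\{0,\dots,N-1\}$ of times at which the second term is used. This gives $\|X_N\|=\sum_Jc_J$, where for $J=\{k_1<\dots<k_r\}$,
$$c_J=\sum_{i_1,\dots,i_r}\ \prod_{j=0}^r\bigl\langle V_{k_{j+1}}^{i_{j+1}},\,R_j\,U_{k_j}^{i_j}\bigr\rangle,\qquad R_j=C_{i_{j+1}}A^{k_{j+1}-k_j-1}B_{i_j}.\tag{5}$$
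At the two ends we use the conventions
$$k_0=-1,\quad k_{r+1}=N,\quad U_{k_0}^{i_0}=X_0,\quad V_{k_{r+1}}^{i_{r+1}}=V,\quad B_{i_0}=C_{i_{r+1}}=I.$$

*Step 2: select an itinerary.* The *itinerary* of $J$ is the sequence
$$b_e=\bigl\lfloor\,|J\cap\{0,\dots,eL-1\}|\,/L\bigr\rfloor,\qquad e=0,\dots,h.$$
It starts at zero and its increments are $0$ or $1$, so there are at most $2^h$ itineraries. Writing $J\sim b$ when $J$ has itinerary $b$, we can therefore fix $b$ with
$$\sum_{J\sim b}c_J\ge2^{-h}\|X_N\|.\tag{6}$$

*Step 3: build a process in dimension $2L^2$.* Apply Lemma 2 with $\ell=L$ to the rows of $X_0$, $V$, and all $U_k^i,V_k^i$ with $k<N$. Let $(s_j,t_j)$, $j\ge0$, be independent copies of the resulting pair.

We use registers $Z_k^j\in\mathbb R^{n\times L}$, $j\ge0$. Register $j$ holds the terms that have passed through the feedback $j$ times. Start with $Z_0^0=s_0(X_0)$ and all other registers zero, and update by
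$$Z_{k+1}^j=AZ_k^j+\sum_iB_iW_k^{i,j},\qquad W_k^{i,j}=s_j(U_k^i)\,\bigl\langle t_{j-1}(V_k^i),C_iZ_k^{j-1}\bigr\rangle,$$
with $W_k^{i,0}=0$. On reaching time $eL$, erase every register with $\lfloor j/L\rfloor\ne b_e$.

Between times $eL$ and $(e+1)L$, all nonzero registers and inputs have indices in $[b_eL,\,b_eL+2L-1]$. We may therefore store register $j$ in column block $j\bmod2L$ of a single matrix $Z_k\in\mathbb R^{n\times2L^2}$, without collisions.

Each update is admissible for every outcome of the randomness, since
$$\sum_j\|W_k^{i,j}\|^2\le\|U_k^i\|^2\|V_k^i\|^2\sum_j\|C_iZ_k^j\|^2\le\|C_iZ_k\|^2 .$$
Each erasure is a right multiplication by a coordinate projection. Lemma 1 now gives $\|Z_N\|\le c\tau^N$.

*Step 4: recover the selected terms.* Define
$$\xi=\sum_{r=0}^N\gamma^{-(r+1)}\langle t_r(V),Z_N^r\rangle .$$
At most $L$ terms are nonzero, so $|\xi|\le c\sqrt L\,\gamma^{-(N+1)}\tau^N$.

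Expand $\langle t_r(V),Z_N^r\rangle$ as in Step 1. The erasures retain exactly the sets $J\sim b$ with $|J|=r$. For each of them, the $j$th factor in (5) is replaced by
$$\bigl\langle t_j(V_{k_{j+1}}^{i_{j+1}}),\,R_j\,s_j(U_{k_j}^{i_j})\bigr\rangle .$$
These factors are independent, so (4) gives $\mathbb E\xi=\sum_{J\sim b}c_J$. Together with (6), this yields
$$\|X_N\|\le c\sqrt L\;2^{N/L}\gamma^{-(N+1)}\tau^N .$$

Take $N$th roots, let $N\to\infty$, and then let $\tau\downarrow\rho_{2L^2}$. By Proposition 1,
$$\rho_q\ge\rho_{2L^2}\ge2^{-1/L}\gamma\rho.$$
Finally,
$$1-2^{-1/L}\gamma\le1-\Bigl(1-\frac{\ln2}L\Bigr)\frac{L-1}{L+1}\le\frac{2+\ln2}{L+1}<\frac4{\sqrt q},$$
because $L+1>\sqrt{q/2}$. ∎

**Corollary 1 (Destabilizing feedback).** If a system (1) satisfies $(1-4/\sqrt q)\rho>1$, then some periodic sequence of linear contractions $\Delta_k^i$ in (3) produces an exponentially growing trajectory in dimension $q$.

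**Proof.** Theorem 1 gives $\rho_q>1$. The Berger–Wang theorem [16] states that the joint spectral radius of a bounded set of matrices is the supremum of $\rho(\Pi)^{1/N}$ over all $N$ and all products $\Pi$ of length $N$. Some product of the maps (3) therefore has spectral radius above one. Repeat it periodically. ∎

## 4 Worst-case systems

We next show that the order $q^{-1/2}$ cannot be improved. The construction starts from a maximization problem with a horizon of order $\sqrt q$, in which $q$ dimensions lose a constant factor.

Fix $q\ge1$ and set
$$\eta=\frac1{10\sqrt q},\qquad T=\lceil100\sqrt q\rceil,\qquad d=20000\,T^2,$$
$$\alpha=\sqrt{1+\eta^2},\qquad r=\alpha-\eta.$$
On real $L^2(\mathbb R^d)$, let $K_{\rm e}$ and $K_{\rm o}$ be the integral operators with kernels
$$r^{-d/2}\,k(y,z)\cos(y^{\mathsf T}z)\qquad\text{and}\qquad r^{-d/2-1}\,k(y,z)\sin(y^{\mathsf T}z),$$
where $k(y,z)=(2\pi)^{-d/2}e^{-\eta(\|y\|^2+\|z\|^2)/2}$. They act componentwise on functions whose values are row vectors.

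Define the orthonormal functions
$$\phi(y)=(\alpha/\pi)^{d/4}e^{-\alpha\|y\|^2/2},\qquad\phi_j(y)=\sqrt{2\alpha}\,y_j\,\phi(y),\quad j=1,\dots,d.$$
Let $\Phi f$ be the matrix whose $j$th row is $\int\phi_jf$. Then $\|\Phi f\|\le\|f\|$.

For a dimension $\ell$, consider functions $f_k,g_k:\mathbb R^d\to\mathbb R^\ell$ that satisfy, almost everywhere,
$$|f_1|\le\phi,\qquad|g_k|\le|K_{\rm o}f_k|,\qquad|f_{k+1}|\le|K_{\rm e}g_k|\qquad(1\le k<T).\tag{7}$$
Let $v(\ell)$ be the supremum, subject to (7), of
$$\frac1{\sqrt d}\sum_{j=1}^d\|Y_j\|,\qquad Y=\frac1T\sum_{k=1}^T\Phi f_k,\tag{8}$$
where $Y_j$ is the $j$th row of $Y$. By Cauchy–Schwarz, (8) is at most $\|Y\|$.

**Lemma 3.** We have $v(d)\ge0.99$ and $v(q)\le0.41$.

**Theorem 2 (Worst-case system).** For every $q\ge1$ there is a system (1) with $\rho>0$ and
$$\rho_q\le\Bigl(1-\frac1{300\sqrt q}\Bigr)\rho .$$
It can be chosen so that $A$ is nilpotent, each $B_i$ is a single column, and each $C_i$ is a single row.

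Both results are proved in Appendix B.

**Remark.** Multiplying $A$ and $B$ by a positive scalar multiplies all rates by that scalar, so we may arrange $\rho=1$ in Theorem 2. For $0<\varepsilon<1$, the two theorems show that the least $q$ for which all systems (1) satisfy $\rho_q\ge(1-\varepsilon)\rho$ lies between $(300\varepsilon)^{-2}$ and $\lceil16\varepsilon^{-2}\rceil$.

### 4.1 Comments on the exponent

The matrix $A$ is essential in Theorem 2. If $A=0$, only one register in the proof of Theorem 1 is nonzero at each time. That register can occupy all $q$ columns and be overwritten at each step, and no itinerary is needed. The same proof then gives
$$\rho_q\ge\frac{q-1}{q+1}\,\rho\qquad(A=0,\ q\ge2),$$
which is the static order $1/q$.

In the system of Theorem 2, the only role of $A$ is to accumulate the average $Y$ in (8). For this average to be large, the signals must keep using the same $q$ of the $d$ coordinates of $y$.

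Once these coordinates are known, we can adapt a scaling to them. It contracts the relevant part of the signal by an amount of order $\eta$ per step. It expands the whole signal only by an amount of order $q\eta^3$, because the lower-order terms cancel between the sine and cosine steps. The contraction dominates when $\eta$ is a small multiple of $q^{-1/2}$.

### 4.2 Other types of IQCs

Theorem 1 depends on the form of the constraints in (1). For each fixed $q$, either of the following changes allows $\rho_q/\rho$ to be arbitrarily small. We use the fact that $\rho_\ell\le\rho$ for arbitrary pointwise quadratic constraints, by the first part of the proof of Proposition 1.

**Feedthrough.** Regard $N$ steps of the system in Theorem 2 as one step. The constraints become $\|u^i\|\le\|C_ix+D_iu\|$, with strictly triangular feedthrough. The new rate in dimension $q$ is $\rho_q^N$, while the new spectral radius is at least $\rho_{n+m}^N=\rho^N$. Their ratio tends to zero as $N\to\infty$.

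**Shared inputs.** Take $x_{k+1}=u_k\in\mathbb R^{q+1}$ with constraints $\|u\|\le|c_i^{\mathsf T}x|$, where the $c_i$ form an $\varepsilon$-net of the unit sphere. Every $X\in\mathbb R^{(q+1)\times q}$ has a unit left null vector. Hence $\min_i\|c_i^{\mathsf T}X\|\le\varepsilon\|X\|$, and $\rho_q\le\varepsilon$. In dimension $q+1$, the pair $X=I$, $U=I/\sqrt{q+1}$ is admissible, so $\rho\ge1/\sqrt{q+1}$.

## 5 Conclusion

For sector constraints on disjoint inputs without feedthrough, the IQC spectral radius gives the pointwise worst-case rate in dimension $q$ with relative error at most $4/\sqrt q$. This order is attained, although the corresponding static error has order $1/q$. We have not optimized the constants, and the upper bound is informative only for $q>16$. The results concern rates and make no claim about gain margins. It remains open whether a similar law holds for slope-restricted nonlinearities with dynamic multipliers.

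## Appendix A — Proofs

**Proof of Lemma 1.** Let $\nu(X)$ be the supremum of $\tau^{-N}\|X_N\|$ over all $N\ge0$ and all trajectories starting at $X$. It is finite because $\tau>\rho_q$, and it is at least $\|X\|$. By (3) it is a supremum of seminorms, so it is a norm. Prepending one step to a trajectory gives the first inequality.

Right multiplication by an orthogonal matrix maps trajectories to trajectories, so it preserves $\nu$. Every contraction is a convex combination of orthogonal matrices, which gives the second inequality. ∎

**Proof of Proposition 1.** Suppose (2) holds. Apply it to each column of an admissible pair and sum over the columns. This gives
$$\operatorname{tr}(X_{k+1}^{\mathsf T}PX_{k+1})\le\sigma^2\operatorname{tr}(X_k^{\mathsf T}PX_k),$$
and hence $\rho_q\le\rho$.

Conversely, let $0<\sigma<\rho$. As $P\succ0$ and $\lambda\ge0$ vary, the left sides of (2) form a convex cone containing no negative definite matrix. By separation, some nonzero $Q\succeq0$ has nonnegative inner product with the closure of this cone. Factor
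$$Q=\begin{bmatrix}X\\U\end{bmatrix}\begin{bmatrix}X\\U\end{bmatrix}^{\mathsf T}$$
with $n+m$ columns.

Taking $P=0$ shows that $(X,U)$ is admissible. In particular $X\ne0$, since otherwise $U=0$ and $Q=0$. Taking $\lambda=0$ gives
$$(AX+BU)(AX+BU)^{\mathsf T}\succeq\sigma^2XX^{\mathsf T}.$$
By Douglas's lemma [17], an inequality $YY^{\mathsf T}\succeq ZZ^{\mathsf T}$ implies $Z=YG$ for a contraction $G$. Thus $\sigma X=(AX+BU)G$. For every $\tau>\rho_{n+m}$, Lemma 1 gives $\sigma\nu(X)\le\tau\nu(X)$. Therefore $\rho\le\rho_{n+m}$. ∎

**Proof of Lemma 2.** Fix real coefficients $W_{ab}$. Let $h_\ell$ be the maximum of $\sum_{a,b}W_{ab}\langle t(a),s(b)\rangle$ over deterministic maps into $\mathbb R^\ell$ that satisfy the norm bounds. Let $h_\infty$ be the maximum for maps into a Hilbert space. It is attained in some $\mathbb R^D$, and $h_\infty\ge\sum W_{ab}\langle a,b\rangle$.

By separation from the compact convex hull of the matrices $(\langle t(a),s(b)\rangle)_{a,b}$, it suffices to prove $h_\ell\ge\gamma h_\infty$ for every $W$.

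Let $G$ be a standard Gaussian $\ell\times D$ matrix, and let $e_\ell$ be the mean norm of a standard Gaussian vector in $\mathbb R^\ell$. Put
$$R(y)=\|y\|\frac{Gy}{\|Gy\|},\qquad E(y)=R(y)-\frac{e_\ell}\ell\,Gy,$$
with $R(0)=0$. Splitting $z$ into components parallel and orthogonal to $y$ gives $\mathbb E\langle R(y),Gz\rangle=e_\ell\langle y,z\rangle$. Hence $\mathbb E\langle E(y),Gz\rangle=0$. With $\mu=e_\ell^2/\ell$, it follows that
$$\mathbb E\langle R(y),R(z)\rangle=\mu\langle y,z\rangle+\mathbb E\langle E(y),E(z)\rangle,\qquad\mathbb E\|E(y)\|^2=(1-\mu)\|y\|^2.$$

Apply $R$ to the maps attaining $h_\infty$. The first term contributes $\mu h_\infty$. The second is an inner product in a Hilbert space of random vectors, so it contributes at least $-(1-\mu)h_\infty$. Thus $h_\ell\ge(2\mu-1)h_\infty$.

Finally, $e_\ell e_{\ell+1}=\ell$ and $e_{\ell+1}^2\le\ell+1$. Hence $\mu\ge\ell/(\ell+1)$ and $2\mu-1\ge\gamma$. ∎

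## Appendix B — The worst-case system

For $\theta\ge0$, put
$$a(\theta)=\sqrt{1+\theta^2},\qquad r(\theta)=a(\theta)-\theta=e^{-\operatorname{arsinh}\theta}.$$
Thus $\alpha=a(\eta)$ and $r=r(\eta)$. For $\theta\in[0,\infty)^d$, let
$$\mathcal F_\theta=\chi_\theta\,\mathcal F\,\chi_\theta=\mathcal C_\theta-\mathrm i\,\mathcal S_\theta,$$
where $\mathcal F$ is the unitary Fourier transform and $\chi_\theta$ is multiplication by $e^{-\sum_j\theta_jy_j^2/2}$. The cosine and sine parts $\mathcal C_\theta,\mathcal S_\theta$ are real and self-adjoint. The following is a form of Mehler's classical formula.

**Lemma 4.** Let $H_k$ be the Hermite polynomials. The functions
$$\prod_jH_{\kappa_j}\bigl(\sqrt{a(\theta_j)}\,y_j\bigr)\,e^{-a(\theta_j)y_j^2/2},\qquad\kappa\in\mathbb Z_{\ge0}^d,$$
form an orthogonal basis of eigenvectors of $\mathcal F_\theta$, with eigenvalues $(-\mathrm i)^{|\kappa|}\prod_jr(\theta_j)^{\kappa_j+1/2}$. In particular, $\mathcal C_\theta$ vanishes on those with $|\kappa|$ odd, and $\mathcal S_\theta$ vanishes on those with $|\kappa|$ even.

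**Proof.** By taking tensor products, it suffices to treat one variable. Abbreviate $a=a(\theta)$ and $\varrho=r(\theta)$. The generating function of the stated orthogonal basis is
$$G_\zeta(y)=\exp(-ay^2/2+2\sqrt a\,y\zeta-\zeta^2).$$
A Gaussian integral, with $a+\theta=1/\varrho$ and $2a\varrho-1=\varrho^2$, gives $\mathcal F_\theta G_\zeta=\varrho^{1/2}G_{-\mathrm i\varrho\zeta}$. Compare powers of $\zeta$. ∎

We have $K_{\rm e}=r^{-d/2}\mathcal C_{(\eta,\dots,\eta)}$ and $K_{\rm o}=r^{-d/2-1}\mathcal S_{(\eta,\dots,\eta)}$. By Lemma 4, both are compact contractions, $K_{\rm e}\phi=\phi$, and $K_{\rm o}\phi_j=\phi_j$.

**Proof of Lemma 3.**

*Dimension $d$.* Let $\omega(y)=y/\|y\|$ and $f^\star=d^{-1/2}(\phi_1,\dots,\phi_d)$. Then
$$f^\star=|f^\star|\,\omega,\qquad K_{\rm o}f^\star=f^\star,\qquad\Phi f^\star=I/\sqrt d.$$
Under the density $\phi^2$, the variable $2\alpha\|y\|^2$ has the $\chi_d^2$ distribution. Therefore $\epsilon:=\|f^\star-\phi\omega\|$ satisfies
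$$\epsilon^2=\mathbb E\bigl(\sqrt{\chi_d^2/d}-1\bigr)^2\le\mathbb E(\chi_d^2/d-1)^2=2/d.$$

Let $e$ be a fixed unit vector. Using pointwise inner products, choose
$$f_1=\phi\,\omega,\qquad g_k=(\omega\cdot K_{\rm o}f_k)\,e,\qquad f_{k+1}=(e\cdot K_{\rm e}g_k)\,\omega .$$
These satisfy (7), and
$$\|g_k-\phi e\|\le\|f_k-f^\star\|+\epsilon,\qquad\|f_{k+1}-f^\star\|\le\|g_k-\phi e\|+\epsilon .$$
Hence $\|f_k-f^\star\|\le(2k-1)\epsilon$, and averaging gives $\|Y-I/\sqrt d\|\le T\epsilon\le0.01$. The objective (8) is a norm that is bounded by $\|Y\|$ and equals one at $I/\sqrt d$. Thus $v(d)\ge0.99$.

*Dimension $q$.* Take any solution of (7) with values in $\mathbb R^q$. We show that $\|Y\|\le0.41$.

Choose $Z\in\mathbb R^{d\times q}$ with $\|Z\|=1$ and $\langle Z,Y\rangle=\|Y\|$. Both (7) and $\|Y\|$ are invariant under orthogonal changes of the variable $y$. We may therefore assume that only the first $q$ rows of $Z$ are nonzero.

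Write $y=(y',y'')$ with $y'\in\mathbb R^q$. For $\beta>0$, define the unit vector
$$\psi_\beta(y)=\sqrt{2\beta}\;y^{\mathsf T}Z\;(\beta/\pi)^{q/4}e^{-\beta\|y'\|^2/2}\;(\alpha/\pi)^{(d-q)/4}e^{-\alpha\|y''\|^2/2}.$$
Direct integration gives
$$\langle Z,\Phi f\rangle=\langle\psi_\alpha,f\rangle,\qquad\langle\psi_\beta,\psi_{\beta'}\rangle=\Bigl(\frac{2\sqrt{\beta\beta'}}{\beta+\beta'}\Bigr)^{q/2+1}.\tag{9}$$

Introduce the weight $w(y)=e^{\eta\|y'\|^2/2}$ and the scaled operators
$$\tilde K_{\rm o}=w^{-1}K_{\rm o}w^{-1},\qquad\tilde K_{\rm e}=wK_{\rm e}w.$$
The scaling changes the first $q$ parameters $\theta_j$ from $\eta$ to $2\eta$ in $\tilde K_{\rm o}$, and from $\eta$ to $0$ in $\tilde K_{\rm e}$. Put $\vartheta=r(2\eta)/r<1$ and $\beta_2=a(2\eta)$. Lemma 4 gives
$$\|\tilde K_{\rm e}\|=r^{-q/2},\qquad\|\tilde K_{\rm o}\|\le\vartheta^{q/2},\qquad\tilde K_{\rm o}\psi_{\beta_2}=\vartheta^{q/2+1}\psi_{\beta_2}.\tag{10}$$

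Set $S_k=\|wf_k\|^2$ and $a_k=\langle\psi_{\beta_2},wf_k\rangle$. First,
$$S_1\le\|w\phi\|^2=\Bigl(\frac\alpha{\alpha-\eta}\Bigr)^{q/2}.$$
The constraints (7) are pointwise, so they remain valid after multiplication by a weight. Thus
$$\|wf_{k+1}\|\le\|\tilde K_{\rm e}(w^{-1}g_k)\|\le r^{-q/2}\|w^{-1}g_k\|\le r^{-q/2}\|\tilde K_{\rm o}(wf_k)\|.$$
Since $\tilde K_{\rm o}$ is self-adjoint, (10) yields
$$S_{k+1}\le\Lambda\bigl(S_k-(1-\vartheta^2)a_k^2\bigr),\qquad\Lambda=(\vartheta/r)^q=e^{q(2\operatorname{arsinh}\eta-\operatorname{arsinh}2\eta)}\ge1.$$
This also holds for $k=T$ if we set $S_{T+1}=0$. Divide by $\Lambda^k$ and sum to obtain
$$S_k\le\Lambda^TS_1,\qquad(1-\vartheta^2)\sum_{k=1}^Ta_k^2\le\Lambda^TS_1.\tag{11}$$

Next put $\beta_1=\alpha+\eta$ and $\delta=\|\psi_{\beta_1}-\psi_{\beta_2}\|$. We have $w^{-1}\psi_\alpha=c_0\psi_{\beta_1}$ with $c_0=(\alpha/\beta_1)^{q/4+1/2}$. Since $\alpha^2-\eta^2=1$,
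$$c_0\sqrt{S_1}\le(1+\eta^2)^{q/4}.$$
By (9), (11) and Cauchy–Schwarz,
$$\|Y\|=\frac{c_0}T\sum_{k=1}^T\langle\psi_{\beta_1},wf_k\rangle\le(1+\eta^2)^{q/4}\Lambda^{T/2}\Bigl(\frac1{\sqrt{(1-\vartheta^2)T}}+\delta\Bigr).\tag{12}$$

It remains to estimate the factors, using $\eta\le0.1$, $q\eta^2=0.01$ and $10\le\eta T\le10.1$.

- The bounds $s-s^3/6\le\operatorname{arsinh}s\le s$ give $\ln\Lambda\le\frac43q\eta^3$. Hence $(1+\eta^2)^{q/4}\Lambda^{T/2}\le e^{0.07}$.
- We have $\ln(1/\vartheta)=\int_\eta^{2\eta}(1+s^2)^{-1/2}\,ds\ge0.9\eta$. Hence $1-\vartheta^2\ge\eta$ and $(1-\vartheta^2)T\ge10$.
- Since $1\le\beta_2\le\beta_1\le e^\eta$, the number $t=\ln(\beta_1/\beta_2)$ lies in $[0,\eta]$. By (9) and $\ln\cosh(t/2)\le t^2/8$,
$$\delta^2=2-2\cosh(t/2)^{-(q/2+1)}\le\frac{(q+2)\eta^2}8\le\frac3{800}.$$

Substitution in (12) gives $\|Y\|\le e^{0.07}\bigl(10^{-1/2}+\sqrt{3/800}\bigr)<0.41$. ∎

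**Proof of Theorem 2.**

*Discretization.* Let $\Pi$ be the orthogonal projection onto the functions that are constant on each of finitely many disjoint cubes and zero elsewhere. Let $\hat v(\ell)$ be the value of (7)–(8) over such step functions, with the data replaced by
$$\Pi\phi,\qquad\Phi\Pi,\qquad\Pi K_{\rm e}\Pi,\qquad\Pi K_{\rm o}\Pi.$$
Choose finer and larger grids so that $\Pi\to I$ strongly. The new data converge in norm, since $K_{\rm e}$, $K_{\rm o}$ and $\Phi$ are compact.

We claim that $\hat v(\ell)\to v(\ell)$. Each inequality in (7) says that one function is obtained from another by a measurable field $\Delta(y)$ of $\ell\times\ell$ contractions. Each term $\Phi f_k$ is therefore a product in which these multiplication operators alternate with the data.

With the new data, every multiplication operator occurs as $\Pi\Delta\Pi$. This acts on step functions by the averages of $\Delta$ over the cubes, which are again contractions. Hence $v(\ell)$ and $\hat v(\ell)$ are suprema over the same set of fields. The products have bounded length and converge uniformly over that set, which proves the claim.

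By Lemma 3, we can fix $\Pi$ such that
$$\hat v(q)\le0.45,\qquad\hat v(d)\ge0.9 .$$
In the basis of normalized indicators of the cubes, the data are finite matrices. Each inequality in (7) becomes one constraint per cube, with one input and one output. Below, the original symbols denote the discretized data.

*Realization.* Take the state space $\mathcal X_0\oplus\dots\oplus\mathcal X_{2T-1}$. Here $\mathcal X_0=\mathbb R$, and every other summand holds a step function and an accumulator in $\mathbb R^d$. One time step moves each summand to the next, cyclically, using a separate set of inputs for each move.

- From $s\in\mathcal X_0$, store an input $f_1$ with $|f_1|\le|\phi\,s|$, and set the accumulator to zero.
- From $\mathcal X_{2k-1}$, $k<T$, replace $f_k$ by an input $g_k$ with $|g_k|\le|K_{\rm o}f_k|$. Add $\Phi f_k/T$ to the accumulator.
- From $\mathcal X_{2k}$, $1\le k<T$, replace $g_k$ by an input $f_{k+1}$ with $|f_{k+1}|\le|K_{\rm e}g_k|$. Keep the accumulator.
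- From $\mathcal X_{2T-1}$, let $Y$ be the accumulator plus $\Phi f_T/T$. Use $d$ inputs with $\|u^j\|\le\|Y_j\|$, and store $d^{-1/2}\sum_ju^j$ in $\mathcal X_0$.

This is a time-invariant system of the form (1), and each constraint has one input and one output. The matrix $A$ only updates the accumulator, which is discarded once per cycle, so $A$ is nilpotent.

The contents of the $2T$ summands travel around the cycle independently. In dimension $\ell$, the largest gain from one visit to $\mathcal X_0$ to the next is $\hat v(\ell)$. Thus $\rho_\ell=\hat v(\ell)^{1/(2T)}$.

By Proposition 1, $\rho\ge\rho_d>0$. Since $2T\le202\sqrt q$,
$$\frac{\rho_q}\rho\le\Bigl(\frac{\hat v(q)}{\hat v(d)}\Bigr)^{1/(2T)}\le\exp\Bigl(-\frac{\ln2}{202\sqrt q}\Bigr)\le1-\frac1{300\sqrt q}.\qquad∎$$
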